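\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Depth-First Search Misses the Equilibrium of Independent Distributions by Polynomial Factors on Some Unbalanced AND-OR Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suzuki (2017), building on work of Tarsi, Suzuki--Niida and Peng et al., showed that on a balanced AND-OR tree every hardest independent distribution (ID) has an optimal algorithm that is depth-first. Here algorithms never err, and cost is the expected number of leaves queried. We show that without balance this fails by polynomial factors, in two ways. For a constant $\delta>0$ and infinitely many $N$, we construct a tree with $N$ leaves and bounded branching such that the following hold.
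(1) Every ID that has an optimal depth-first algorithm is easier than a hardest ID by a factor $\Omega(N^{\delta})$.
(2) Against some ID, every depth-first algorithm costs at least $N^{\delta}$ times the optimal cost against a hardest ID.
On every tree of height $h$ both gaps are at most $2^{h}$, and our trees show that exponential growth in $h$ does occur.
The key to (1) is a recursive lower bound for IDs that is polynomially stronger, on these trees, than the influence bound of O'Donnell, Saks, Schramm and Servedio applied to any ID. The exponent $\delta$ is very small and is not optimized.

\vspace{\baselineskip}

MSC[2010] 68T20; 68W40; 68Q17
\end{abstract}

\section{Introduction}

We consider finite trees whose internal nodes have at least two children and are labeled AND and OR in alternation. The root may have either label. An algorithm queries the hidden truth values of the leaves until the value of the root is determined. It is \emph{depth-first} if, having entered a subtree, it stays there until the value of that subtree is known. Under an \emph{independent distribution} (ID) the leaves are independent, each with its own probability. If these probabilities are equal, the ID is an IID.

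Let $\opt(T,d)$ be the least expected number of queries of an algorithm for the tree $T$ against the ID $d$. Let $\dep(T,d)$ be the least such number among depth-first algorithms.

\begin{defi}
With $d$ running over all IDs on $T$, put
\begin{gather*}
P(T)=\max_d \opt(T,d),\qquad P_{+}(T)=\max_d \dep(T,d),\\
P_{-}(T)=\max\{\opt(T,d) : \opt(T,d)=\dep(T,d)\}.
\end{gather*}
We call $P(T)$ the \emph{equilibrium}. An ID that attains it is \emph{hardest}.
\end{defi}

Clearly $P_-\le P\le P_+$. The number $P_+$ is the best upper bound on the equilibrium that depth-first algorithms can give. The number $P_-$ is the best lower bound that can be obtained by proving a depth-first algorithm optimal.

A tree is \emph{balanced} if its leaves have equal depth and nodes of equal depth have equally many children. In the 1980s, Pearl \cite{Pe80} analyzed depth-first search against IIDs, and Tarsi \cite{Ta83} proved it optimal on balanced trees. Liu and Tanaka \cite{LT07} asserted that the ID hardest for depth-first search is an IID. This was proved by Suzuki and Niida \cite{SN15} for uniform binary trees, and extended to multi-branching balanced trees by Peng et al.\ \cite{PPNTY17}. Suzuki \cite{Su17} then admitted non-depth-first algorithms. In our notation, these works give $P_-=P=P_+$ for balanced trees.

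Against an individual ID, depth-first search is optimal at height 2 \cite{GHJM06,SSU18}, but not in general \cite{Ta83,Su17}, and it can lose an almost linear factor \cite{GHJM06}. Such examples leave open what happens at the equilibrium, since the IDs involved need not be hard.

For correlated distributions, studied by Saks and Wigderson \cite{SW86}, the role of balance is known. Vereshchagin \cite{Ve98} found trees on which randomized directional algorithms are polynomially worse than general ones, and Ito and Suzuki \cite{IS24} showed that randomized depth-first algorithms are no better than directional ones. These results do not transfer to IDs. Even on the uniform binary tree, the two kinds of equilibrium differ polynomially \cite{Sa24}.

In this paper we decide whether balance is needed for IDs. We construct trees $T_k$ with $N_k\to\infty$ leaves and bounded branching such that, for some $\delta>0$,
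\[
P(T_k)\ge \tfrac12 N_k^{\delta}\,P_-(T_k),\qquad P_+(T_k)\ge N_k^{\delta}\,P(T_k).
\]
The first inequality is the harder one. It requires a lower bound against all algorithms, for an ID whose optimal algorithm we do not know. The standard tool is the influence bound of O'Donnell, Saks, Schramm and Servedio \cite{OSSS05}, but on an AND-OR tree that bound never exceeds $P_-$. We go past it by showing that information which only slightly biases a subtree is nearly useless higher up.

Our trees have very large, though constant, branching. We do not treat binary trees, and we do not determine the best $\delta$. Also, $P_-$ refers to exact optimality: we do not claim that depth-first search loses a polynomial factor against a hardest ID.

In section 2, we fix notation and review earlier results. In section 3, we prove $P_+\le 2^hP_-$ for all trees of height $h$. In section 4, we study a specific tree of height 5. In section 5, we iterate it and prove the main theorem (Theorem~\ref{theo:main}).

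\section{Preliminaries}

\subsection{Notation}

We identify a node $x$ with the subtree below it. Its probabilities of having value 1 and value 0 are $p_x$ and $q_x$. We write $u^+=\max(u,0)$ and $u^-=(-u)^+$. Both $\opt$ and $\dep$ are continuous in $d$. Allowing coin tosses or superfluous queries does not change $\opt$.

Suppose that the children $1,2,\dots$ of an AND node are evaluated in this order by procedures of expected costs $C_1,C_2,\dots$. Then the expected cost is
\begin{equation}\label{eq:seq}
\sum_i p_{<i}\,C_i,\qquad\text{where } p_{<i}=\prod_{j<i}p_j,\quad p_{\le i}=p_{<i}\,p_i .
\end{equation}
The value of $\dep$ at the node is the minimum of \eqref{eq:seq} over all orders, with $C_i$ the value of $\dep$ at child $i$. OR nodes are dual. In particular, $\dep$ is attained by an algorithm with a fixed order of children at every node.

We use the familiar exchange rule (see \cite{GHJM06}). Suppose that an optimal algorithm, with positive probability, comes to perform two independent tasks in succession, and that the failure of either makes their common AND node 0. If the tasks have costs $C_1,C_2$ and failure probabilities $q_1,q_2$, then
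\begin{equation}\label{eq:exch}
C_1q_2\le C_2q_1 .
\end{equation}

\subsection{Previous results}

\begin{theo}[Tarsi \cite{Ta83}]\label{theo:tarsi}
If $T$ is balanced and $d$ is an IID with $0<q_T<1$, then $\opt(T,d)=\dep(T,d)$.
\end{theo}

\begin{theo}[Peng et al.\ \cite{PPNTY17}; \cite{SN15} for binary trees]\label{theo:peng}
Let $T$ be balanced and $0<q<1$. Among IDs with $q_T=q$, any maximizer of $\dep(T,d)$ is an IID.
\end{theo}

\begin{theo}[Suzuki \cite{Su17}]\label{theo:suzuki}
If $T$ is balanced, then $\opt(T,d)=\dep(T,d)$ for every hardest ID $d$.
\end{theo}

For a leaf $\ell$, let $\Inf_\ell$ be $p_\ell q_\ell$ times the probability that flipping $\ell$ changes the root.

\begin{theo}[O'Donnell et al.\ \cite{OSSS05}]\label{theo:osss}
If $0<q_T<1$, then $\opt(T,d)\ge\rho(T)$, where $\rho(T)=p_Tq_T/\max_\ell\Inf_\ell$.
\end{theo}

When all leaf probabilities lie in $(0,1)$, the definition gives $\rho=1$ at a leaf and
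\begin{equation}\label{eq:rho}
\frac{\rho(x)}{q_x}=\min_y\frac{\rho(y)}{q_y}\ \text{ at an AND node},\qquad
\frac{\rho(x)}{p_x}=\min_y\frac{\rho(y)}{p_y}\ \text{ at an OR node},
\end{equation}
where $y$ runs over the children of $x$. If at every node all terms of the minimum are equal, then $\rho=\dep$ by \eqref{eq:seq}. This is an instance of the equality case in \cite[Section 3.5]{OSSS05}. It applies to such an IID on a balanced tree.

\subsection{Posterior probabilities}

A \emph{partial algorithm} is a decision tree over the leaves that may stop at any time. Let $\hat q_x=1-\hat p_x$ be the conditional probability that $x$ has value 0, given the answers. Leaves remain independent given the answers, so $\hat q_x$ is a multilinear polynomial in the $\hat q_y$ of the children $y$.

For disjoint subtrees $x_1,\dots,x_j$, the vector $(\hat q_{x_1},\dots,\hat q_{x_j})$ evolves as a martingale. Each step changes at most one coordinate, which is known before the step. By Jensen's inequality, if $R$ is concave in each coordinate separately, then
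\begin{equation}\label{eq:jensen}
\E R(\hat q_{x_1},\dots,\hat q_{x_j})\le R(q_{x_1},\dots,q_{x_j}),
\end{equation}
with equality for multilinear $R$. This way of bounding martingales is due to Burkholder \cite{Bu84}.

We need a pointwise form of Theorem~\ref{theo:osss}. Regard the $\hat q_\ell$ of the leaves as free variables in $[0,1]$. Write $f\preceq g$ if $f\le g+R$ for a multilinear polynomial $R$ that vanishes when $\hat q_\ell=q_\ell$ for all $\ell$. Put
\[
\Gamma_x=\sum_{\ell\text{ below }x}\frac{|\hat q_\ell-q_\ell|}{2p_\ell q_\ell}.
\]

\begin{lemm}\label{lemm:point}
If all leaf probabilities lie in $(0,1)$, then for both signs
\[
\rho(x)\,\frac{(\hat q_x-q_x)^{\pm}}{p_xq_x}\preceq\Gamma_x .
\]
\end{lemm}

\begin{proof}
The functions $(\hat q_x-q_x)^+$, $(\hat q_x-q_x)^-$ and $|\hat q_x-q_x|/2$ differ by multiples of $\hat q_x-q_x$. This settles the case of a leaf, and it shows that one sign suffices. At an AND node, the left-hand side with sign $+$ is $(\rho(x)/q_x)(1-\hat p_x/p_x)^+$. Apply \eqref{eq:rho}, the induction hypothesis and
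\begin{equation}\label{eq:union}
\Bigl(1-\prod_i\zeta_i\Bigr)^+\le\sum_i(1-\zeta_i)^+\qquad(\zeta_i\ge0)
\end{equation}
to the ratios $\hat p_y/p_y$ of the children. An OR node is dual.
\end{proof}

\section{Trees of bounded height}

\begin{theo}\label{theo:height}
Let $T$ be any AND-OR tree of height $h$. Then $P_+(T)\le2^hP_-(T)$. Moreover, $\rho(T)\le P_-(T)$ for every ID with $0<q_T<1$.
\end{theo}

\begin{proof}
By continuity, it suffices to consider IDs with all leaf probabilities in $(0,1)$. For each node $x$, of height $h_x$, we construct a continuous function $\Phi_x\ge1$ on $(0,1)$ with the following properties.

(a) $\Phi_x(p)/(1-p)$ is strictly increasing and $\Phi_x(p)/p$ is strictly decreasing.

(b) For every $p$, some ID has $p_x=p$ and $\rho(x)=\dep(x)=\Phi_x(p)$.

(c) Every ID has $\rho(x)\le\Phi_x(p_x)$ and $\dep(x)\le2^{h_x}\Phi_x(p_x)$.

\noindent
The IDs in (b) have $\opt=\dep$ by Theorem~\ref{theo:osss}. Thus $\Phi_T\le P_-(T)$, and (c) gives the theorem.

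For a leaf take $\Phi_x=1$. By duality, it remains to treat an AND node with children $i=1,2,\dots$. Solve $\Phi_i(p_i^*)=a(1-p_i^*)$ for $p_i^*$. This is possible for all $i$ exactly when $a$ exceeds a certain number $a_0$. As $a$ runs over $(a_0,\infty)$, the product $p=\prod p_i^*$ increases continuously from 0 to 1. Define $\Phi_x(p)=a(1-p)$. Then (b) follows from \eqref{eq:seq} and \eqref{eq:rho}. Property (a) follows from the monotonicity of $a$ and the identity
\[
\frac{\Phi_x(p)}p=\sum_i\frac{\Phi_i(p_i^*)/p_i^*}{\prod_{j>i}p_j^*}.
\]

For (c), let $\prod p_i=p$. Call child $i$ early if $p_i\le p_i^*$, and late otherwise. An early child exists, and it satisfies $\Phi_i(p_i)\le aq_i$ by (a). This gives the bound on $\rho$.

Now place the early children first. Their contribution to $\sum_i p_{<i}\Phi_i(p_i)$ is at most $a(1-p)$. For late $i$, all subsequent children are late, so $p_{\le i}\le p^*_{\le i}$. Hence
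\[
p_{<i}\Phi_i(p_i)\le p^*_{\le i}\,\Phi_i(p_i^*)/p_i^*=a\,p^*_{<i}(1-p_i^*).
\]
These terms also sum to at most $a(1-p)$. So one level loses at most a factor 2.
\end{proof}

\section{A specific example}

We construct a tree $G$ in which the adversary profits from making certain leaves almost surely true. An algorithm should then postpone these leaves, as in the examples of \cite{Ta83,Su17}. The shape of $G$ forbids a depth-first algorithm to do so.

\subsection{Subtrees of height 2}

Let $F_{m,j}$ be the OR of $m$ ANDs of $j$ leaves each. For $q\in[0,1]$ and $\tau=q^{1/m}$, put
\[
g_m(q)=(1+\tau+\dots+\tau^{m-1})\int_0^1(1-\tau)^s\,ds .
\]
Under the IID on $F_{m,j}$ whose root has value 0 with probability $q$, each AND costs $\sum_{i<j}(1-\tau)^{i/j}$. Therefore
\begin{equation}\label{eq:profile}
j\,g_m(q)\le\rho=\dep\le j\,g_m(q)+m .
\end{equation}
By Theorem~\ref{theo:peng} and continuity, the upper bound on $\dep$ holds for every ID with the same $q$.

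\begin{lemm}\label{lemm:const}
Each $g_m$ is concave. Put $\eta_m(q)=qg_m'(q)/g_m(q)$. There are $m\ge2$, $\eta\in(0,1/4)$ and $\bar q_Y,\bar q_Z\in(0,1)$ such that $\eta_m(\bar q_Y)=\eta_2(\bar q_Z)=\eta$ and, with $\bar p=1-\bar q$,
\[
\alpha:=1-\frac{1-\eta}{\bar p_Z^{\,20}}>0,\qquad r:=\bar p_Y\,\bar p_Z^{\,20}\le\frac{\alpha}{100}.
\]
\end{lemm}

\begin{proof}
By the binomial series, the integral is $1-\sum_{i\ge1}a_i\tau^i$ with $a_i>0$ and $\sum a_i=1$. So in $g_m$ the coefficient of $\tau^i=q^{i/m}$ is positive for $i<m$ and negative for $i\ge m$. Every term is thus concave in $q$.

As $q\to0$ we have $\eta_2(q)=\sqrt q/4+O(q)$. Hence a small $\bar q_Z$ gives $\eta\in(0,1/4)$ and $\alpha>0$.

The integral equals $\tau/\ln(1/(1-\tau))$, whence
\[
\eta_m(q)=\frac{1}{m(1-\tau)}\Bigl(1-\frac{\tau}{\ln(1/(1-\tau))}\Bigr)-\frac q{1-q}
\ \longrightarrow\ \frac1{\ln(1/q)}-\frac q{1-q}
\]
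as $m\to\infty$. This limit tends to $1/2$ as $q\to1$. Choose $q_1>1-\alpha/100$ and then $m$ so that $\eta_m(q_1)>1/4$. Since $g_m(1)=0$, the function $\eta_m$ is negative somewhere in $(q_1,1)$. So it takes the value $\eta$ at some $\bar q_Y\in(q_1,1)$.
\end{proof}

\subsection{The tree $G$}

Fix these constants and put $B=(1-r)/r$. Let $c>0$ be small and $n=\lceil c^{-2}\rceil$. In this section, constants implied by $O(\cdot)$ depend only on those of Lemma~\ref{lemm:const}.

Let $Y$ be $F_{m,j}$ with $j=\lceil n\bar q_Y/g_m(\bar q_Y)\rceil$. Let $Z_1,\dots,Z_{20}$ be copies of $F_{2,j}$ with $j=\lceil n\bar q_Z/g_2(\bar q_Z)\rceil$. Let each of $K_1,\dots,K_{20}$ be a set of $\lfloor cn/20\rfloor$ further leaves, with union $K$. Let $w_1,\dots,w_{20}$ be single leaves. Define
\[
S_i=w_i\vee\Bigl(Z_i\wedge\bigwedge_{\ell\in K_i}\ell\Bigr),\qquad G=Y\wedge S_1\wedge\dots\wedge S_{20},
\]
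where the parenthesis is a single AND node. The leaves other than the $w_i$ are called \emph{slots}. Each slot is a child of an AND node. Later we replace the slots by trees with OR roots.

Put $\sigma_Y(q)=\bar q_Y+\eta(q-\bar q_Y)$, and define $\sigma_Z$ likewise. By \eqref{eq:profile} and concavity, every ID satisfies
\begin{equation}\label{eq:tangent}
\dep(Y)\le n\bigl(\sigma_Y(q_Y)+O(c^2)\bigr),\qquad \dep(Z_i)\le n\bigl(\sigma_Z(q_{Z_i})+O(c^2)\bigr).
\end{equation}
For IIDs on these subtrees with $q_Y=\bar q_Y+O(c)$ and $q_{Z_i}=\bar q_Z+O(c)$, both estimates hold with equality, and $\rho=\dep$.

\subsection{Upper bounds}

Put $\Psi(p)=1/p-1+(1-\alpha)\ln(p/r)$. Then $\Psi(r)=B$, $r\Psi'(r)=-(B+\alpha)$, and $\Psi'\le-\alpha$ on $[r,1]$.

\begin{lemm}\label{lemm:order}
Consider an AND of children $0,1,\dots,20$ with $p=\prod p_i\ge r$. Let $(\bar p_i,\sigma_i)$ be $(\bar p_Y,\sigma_Y)$ for $i=0$ and $(\bar p_Z,\sigma_Z)$ otherwise. Write the costs as $C_i=\sigma_i(q_i)-D_i$, and put $y_i=\ln(\bar p_i/p_i)$. In some order of evaluation, the cost is at most
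\[
p\,\Psi(p)-\sum_ip_{<i}D_i-(1-\eta)\sum_ip_{\le i}\,(e^{y_i}-1-y_i),
\]
where $p_{<i}$ and $p_{\le i}$ refer to that order.
\end{lemm}

\begin{proof}
We have $C_i=q_i+(1-\eta)p_i(1-e^{y_i})-D_i$ and $\sum p_{<i}q_i=1-p$. So it suffices to find an order with
\[
-(1-\eta)\sum_ip_{\le i}\,y_i\le(1-\alpha)\,p\ln(p/r).
\]
Since $\sum y_i=\ln(r/p)\le0$, some child has $y_i\le0$. Place all such children last, and let child 0 precede the others if it is among them. Let $W$ be the value of $p_{\le i}$ at the first of them. Then $p_{\le i}\ge W$ when $y_i>0$, and $p_{\le i}\le W$ when $y_i\le0$. Hence $-\sum p_{\le i}y_i\le W\ln(p/r)$. At most 20 children come after that first one, and each has $p_i\ge\bar p_Z$. Thus $(1-\eta)W\le(1-\eta)p/\bar p_Z^{\,20}=(1-\alpha)p$.
\end{proof}

\begin{prop}\label{prop:upper}
Let each slot of $G$ be a leaf or a tree with an OR root. Suppose that an ID has $p_G\ge r$, and that $\opt\le\Lambda$ at every slot.

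(1) $\opt(G)\le n\Lambda\,p_G\bigl(B+c+O(c^2)\bigr)$.

(2) If $\opt=\dep$ at every node, then
\[
\opt(G)\le n\Lambda\,p_G\bigl(B+(1-0.95\alpha)c+O(c^{3/2})\bigr).
\]
\end{prop}

\begin{proof}
We measure costs in units of $n\Lambda$. Since $\Lambda\ge1$, a query to $w_i$ costs $O(c^2)$. Write $p=p_G$. We may assume $\opt(G)\ge pB$.

Let $\pi_i=p_{w_i}$. Let $f_i$ be the probability that some slot of $K_i$ is 0, and put $f=\sum f_i$. Let $\gamma_\ell$ be the optimal cost of slot $\ell$, and put $\gamma=\sum_{\ell\in K}\gamma_\ell\le c$.

\vspace{\baselineskip}

\textbf{Claim 1}~ We have $q_Y=\bar q_Y+O(\sqrt c)$, $q_{Z_i}=\bar q_Z+O(\sqrt c)$ and $\pi_i,f_i,p-r=O(c)$.

Proof of Claim 1:~ Evaluate $S_i$ in the order $w_i,Z_i,K_i$. By \eqref{eq:tangent}, this costs at most $(1-\pi_i)\sigma_Z(q_{Z_i})+O(c)$. Also $q_{S_i}=(1-\pi_i)(q_{Z_i}+p_{Z_i}f_i)$. Apply Lemma~\ref{lemm:order} to $Y,S_1,\dots,S_{20}$. Here $D_0\ge-O(c^2)$ and
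\[
D_i\ge(1-\eta)\bar q_Z\,\pi_i+\eta(1-\pi_i)p_{Z_i}f_i-O(c)\qquad(i\ge1).
\]
All weights $p_{<i},p_{\le i}$ lie in $[r,1]$. Since the cost is at least $p\Psi(r)$, each of $\Psi(r)-\Psi(p)$, $D_i$ and $e^{y_i}-1-y_i$ is $O(c)$. This gives $p-r=O(c)$, $\pi_i=O(c)$, the estimate for $q_Y$, and $q_{S_i}=\bar q_Z+O(\sqrt c)$. Then $p_{Z_i}\ge p_{S_i}-\pi_i$ is bounded away from 0. So $f_i=O(c)$, and the estimate for $q_{Z_i}$ follows.
\hfill Q.E.D.(Claim 1)

\vspace{\baselineskip}

Now use a non-depth-first algorithm. First evaluate the AND of $Y$ and the twenty disjunctions $w_i\vee Z_i$, reading $w_i$ before $Z_i$. Only if this AND is 1, evaluate the slots of $K$ that are still needed. By Claim 1, this happens with probability $p'=p(1+f+O(c^2))$, and $p'\ge p\ge r$. Lemma~\ref{lemm:order} applies to the first phase with all $D_i\ge-O(c^2)$. The total cost is therefore at most $p'(\Psi(p')+\gamma)+O(c^2)$. Since $\Psi$ is decreasing,
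\begin{equation}\label{eq:first}
\begin{split}
\opt(G)/p&\le(1+f)\bigl(\Psi(r(1+f))+\gamma\bigr)+O(c^2)\\
&=B+\gamma-\alpha f+O(c^2).
\end{split}
\end{equation}
This proves (1). For (2), fix an optimal algorithm that is depth-first, with a fixed order at every node.

\vspace{\baselineskip}

\textbf{Claim 2}~ If $S_i$ is not the last child of $G$ in this order, then $\gamma_\ell\le(1+O(\sqrt c))\,q_\ell$ for all $\ell\in K_i$.

Proof of Claim 2:~ Call $\opt(x)/q_x$ the index of $x$. By Claim 1 and \eqref{eq:tangent}, the indices of $Y$, $Z_j$ and $S_j$ are at most $1+O(\sqrt c)$. Every child of the AND node in $S_i$ is reached with positive probability. By \eqref{eq:exch}, these children are taken in nondecreasing order of index. So it suffices to bound the index of the last one. We are done if it is $Z_i$.

Suppose it is a slot $\ell$. When $\ell$ is reached, the task of finishing $S_i$ has cost at least $\gamma_\ell$ and failure probability at most $q_\ell$. A general algorithm may exchange this task with the evaluation of the next child of $G$. By \eqref{eq:exch}, the index of $\ell$ is at most the index of that child.
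\hfill Q.E.D.(Claim 2)

\vspace{\baselineskip}

We have $\sum_{\ell\in K}q_\ell=f+O(c^2)$, and Claim 2 covers all but at most one $K_i$. Hence $f\ge\gamma-c/20-O(c^{3/2})$. Substitute this into \eqref{eq:first} and use $\gamma\le c$.
\end{proof}

\subsection{Two hard distributions}

Consider IDs on $G$ in which every $w_i$ is surely 0, the restrictions to $Y$ and to $Z_1,\dots,Z_{20}$ are two IIDs, and all $\ell\in K$ have the same $q_\ell>0$. Let $q_K$ be the probability that some leaf of $K$ is 0. Put
\begin{equation}\label{eq:beta}
\begin{gathered}
\theta=\frac{q_G}{p_G},\qquad a=\min\Bigl(\frac{\rho(Y)}{q_Y},\frac{\rho(Z_1)}{q_{Z_1}}\Bigr),\qquad a'=\frac1{q_\ell}\ \ (\ell\in K),\\
\beta=\theta a+(1-1/\theta)(a'-a)\,q_K .
\end{gathered}
\end{equation}
If $a\le a'$, then $\theta a$ is the influence bound divided by $p_G$. The second term of $\beta$ will be our gain over that bound. Let $\dep_0$ denote the best depth-first cost when only slots are charged.

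\begin{prop}\label{prop:lower}
There are IDs $d_1,d_2$ of this form, with $p_G=r$ and $0<q_\ell=O(c^2)$ at all slots, such that the following hold.

(1) For $d_1$ we have $a<a'<9a/8$ and $\beta\ge n\bigl(B+(1-0.92\alpha)c-O(c^2)\bigr)$.

(2) For $d_2$ we have $\dep_0(G)/r\ge n\bigl(B+\kappa c-O(c^2)\bigr)$, where $\kappa=\frac1{20}\sum_{j=0}^{19}\bar p_Z^{\,-j}>1$.
\end{prop}

\begin{proof}
On $K$ put $q_\ell=v/n$, with $v=9/10$ for $d_1$ and $v=c$ for $d_2$. Then $q_K=vc+O(c^2)$. Put $q_Y=(1-s)\bar q_Y$ and $q_{Z_i}=(1-s)\bar q_Z$, and choose $s$ so that $p_G=r$. The lowest AND nodes of $Y$ and $Z_i$ have $\Theta(n)$ leaves, so all slots have $q_\ell=O(1/n)$. Taking logarithms in $p_G=r$ gives
\[
(1-\eta)s=\frac{vc}{\Omega}+O(c^2),\qquad
\Omega=\frac{\bar q_Y}{(1-\eta)\bar p_Y}+\frac{20\,\bar q_Z}{(1-\eta)\bar p_Z}.
\]
Since $(1-\eta)\bar p_Y=(1-\alpha)r$, the first term of $\Omega$ is at most $B/(1-\alpha)$. The second is less than 1, because $20\bar q_Z/\bar p_Z\le\bar p_Z^{\,-20}-1<1/3$. Hence $1/\Omega\ge(1-\alpha)r$.

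(1) The equality case of \eqref{eq:tangent} gives $a=n(1+(1-\eta)s+O(c^2))$, while $a'=10n/9$. Thus $a<a'<9a/8$ for small $c$. Using $\theta=B$ and $1/B\le2r$, we obtain
\begin{align*}
\beta/n&\ge B+vc(1-\alpha)(1-r)+(1-v)c(1-2r)-O(c^2)\\
&\ge B+(1-v\alpha-2r)c-O(c^2).
\end{align*}
Finally, $v\alpha+2r\le0.92\alpha$.

(2) Here $s$ and $q_K$ are $O(c^2)$. In units of $n$, the cost of $Y$ is $\bar q_Y+O(c^2)$. In any depth-first order, the cost of $S_i$ is at least $\bar q_Z+\bar p_Zc/20-O(c^2)$. Insert these values in \eqref{eq:seq}, for an arbitrary order at the root. The terms $\bar q_Y,\bar q_Z$ contribute $1-r-O(c^2)$. The $j$th of the $S_i$ in the order contributes in addition at least $\bar p_Y\bar p_Z^{\,j}c/20-O(c^2)$. These additional terms sum to $r\kappa c-O(c^2)$.
\end{proof}

\section{Main theorem}

\begin{theo}[Main Theorem]\label{theo:main}
There are constants $1<\lambda_1<\lambda_2\le\lambda_3<\lambda_4$ and AND-OR trees $T_k$ of height $8k$, with branching bounded independently of $k$, such that for all $k$,
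\[
P_-(T_k)\le\lambda_1^k,\qquad \tfrac12\lambda_2^k\le P(T_k)\le\lambda_3^k,\qquad \lambda_4^k\le P_+(T_k).
\]
\end{theo}

We prepare two lemmas. The first says that optimality of depth-first search passes to subtrees. Some care is needed because leaf probabilities may be 0 or 1.

\begin{lemm}\label{lemm:hered}
The maximum defining $P_-(T)$ is attained by an ID with $\opt=\dep$ at every node.
\end{lemm}

\begin{proof}
Take a maximizer $d$ and an optimal depth-first algorithm $\mathcal A$ with fixed orders. Call a node visited if $\mathcal A$ enters it with positive probability. The controlling value of an AND node is 0, and that of an OR node is 1. If a visited node has an unvisited child, then it has a visited child that surely takes the controlling value. Below each such unvisited child, set all leaves surely to the opposite value. Call the new ID $d'$. The cost of $\mathcal A$ is unchanged.

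An algorithm for $d'$ can be simulated under $d$ by supplying the fixed values of the changed leaves without querying them. By induction from the leaves, almost surely every visited node determined in the simulation is determined by the real queries alone. Indeed, a visited node with unvisited children can only be determined through a child with the controlling value, and such a child is visited. So $\opt(T,d)\le\opt(T,d')$, and $\mathcal A$ is optimal for $d'$.

It follows that $\mathcal A$ evaluates each visited node optimally under $d'$, since otherwise we could substitute a better procedure there. Below an unvisited node the input is fixed, and a smallest certificate can be read depth-first.
\end{proof}

The second lemma is the source of our gain over Theorem~\ref{theo:osss}. It concerns an OR of $M$ children, where $\xi_i$ will be the ratio $\hat q/q$ at child $i$. For $M\ge3$ put
\[
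\psi(x)=\frac{(x-1)^2}{x+M}=x-(M+2)+\frac{(M+1)^2}{x+M}\qquad(x\ge0).
\]
This function is convex, $\psi'\le1$, and $\psi(x)\ge(x-M-2)^+$.

\begin{lemm}\label{lemm:block}
Let $\theta\ge1$ and $0<\xi_0\le1$. For $\xi_1,\dots,\xi_M\in[0,1+1/\theta]$, put
\begin{gather*}
X=\prod_{i=1}^M\xi_i,\qquad A=\sum_{i=1}^M(1-\xi_i)^+,\qquad J=\sum_{i=1}^M(1-\xi_i/\xi_0)^+,\\
H=\prod_{i=1}^M\bigl(1-\theta(\xi_i-1)^+\bigr),\qquad R_0=H(1+\theta A)-1 .
\end{gather*}
Then $R_0$ is concave in each $\xi_i$. If $0\le\beta_1\le\beta_0\xi_0/(8\theta)$ and $\beta=\beta_0+(1-1/\theta)\beta_1$, then
\[
\frac{\beta}{1+1/M}\bigl(\psi(X)-(X-1)\bigr)\le\beta_0A+\beta_1J+\frac{\beta_1}{\theta}R_0 .
\]
\end{lemm}

\begin{proof}
All factors of $H$ lie in $[0,1]$. Let $H',A'$ be $H,A$ with coordinate $i$ omitted. As a function of $\xi_i$, $R_0$ has slope $-\theta H'$ to the left of 1 and slope $-\theta H'(1+\theta A')$ to the right. So it is concave.

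Put $U=\prod\max(\xi_i,1)$ and $V=\prod\min(\xi_i,1)$, so that $X=UV$. Define
\[
\Delta_1=A-1+V,\qquad\Delta_2=\min(X,2)-V,\qquad\Delta=\Delta_1+\Delta_2 .
\]
Then $\Delta_1\ge0$ by \eqref{eq:union}, and $\Delta_2\ge V\min(U-1,1)$. Since $1-H\le\theta\min(U-1,1)$ and $A+V\ge1$,
\begin{equation}\label{eq:H}
(1-H)V\le\theta\Delta_2,\qquad 1-H\le A+\theta\Delta_2 .
\end{equation}

Let $\mu=\min(1,\xi_1,\dots,\xi_M)$. We claim that $\mu\le2(V+\Delta_1)$. This is clear if $\mu$ is 0 or 1. Otherwise write $V=\mu V'$. From $1-\xi\ge\mu\ln(1/\xi)$ on $[\mu,1]$ we get $A-1\ge\mu\ln(1/V')-\mu$. Thus
\[
V+\Delta_1\ge\mu\bigl(\ln(1/V')-1+2V'\bigr)\ge\mu\ln2 ,
\]
as claimed. Since $J\ge1-\mu/\xi_0$, the claim and \eqref{eq:H} give
\[
(1-H)(A-J)\le\Delta_1+\frac{2(\theta\Delta_2+\Delta_1)}{\xi_0}\le\frac{3\theta\Delta}{\xi_0}.
\]
Also $H(A-J)\le HA=(1-H+R_0)/\theta\le A/\theta+\Delta+R_0/\theta$. Adding the two bounds yields $J+R_0/\theta\ge(1-1/\theta)A-4\theta\Delta/\xi_0$. By the hypothesis on $\beta_1$,
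\begin{equation}\label{eq:gain}
\beta_0A+\beta_1J+\beta_1R_0/\theta\ge\beta\,(A-\Delta/2).
\end{equation}

Next, $\psi(X)\le(X-2)^++(A+\Delta)/M$. For $X\le1$ this follows from $1-X\le A$. For $X\ge1$ it follows from $\Delta\ge\min(X,2)-1$ and $\psi'\le1$. Since $(X-2)^+=(X-1)+A-\Delta$ and $M\ge3$,
\[
\psi(X)-(X-1)\le(1+1/M)A-(1-1/M)\Delta\le(1+1/M)(A-\Delta/2).
\]
Combine this with \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Take an interval $I=[t_-,t_+]$ with $0<t_-<t_+=O(c^2)$ whose interior contains all slot probabilities $q_\ell$ of $d_1$ and $d_2$. We have $1-0.95\alpha<1-0.92\alpha<1<\kappa$. So we can fix a small $c$ and numbers $1<b_1<b_2\le b_3<b_4$ with the following properties.
\begin{itemize}
\item The bounds of Proposition~\ref{prop:upper} (1) and (2) are less than $b_3\Lambda p_G$ and $b_1\Lambda p_G$, respectively.
\item For $d_1$, we have $(1-t_+)^2\beta>b_2$.
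\item For $d_2$, we have $(1-t_+)\dep_0(G)/r>b_4$.
\end{itemize}
From now on $G$ is fixed and $M$ is a large integer. The symbols $O(\cdot)$ and $o(1)$ refer to $M\to\infty$, uniformly in $k$ and in $t\in I$. Put
\[
L=\lceil M^4(1-r)^{-M}\rceil,\qquad\lambda_j=Lb_j .
\]

Let $T_0$ be a leaf. Given $T_k$, replace every slot of $G$ by a copy of $T_k$. Call the OR of $M$ copies of the resulting tree a \emph{block}. Define
\[
T_{k+1}=w\vee(\text{AND of $L$ blocks}),
\]
where $w$ is a new leaf. The labels alternate, the height is $8(k+1)$, and the branching does not depend on $k$.

\vspace{\baselineskip}

\textbf{Claim 1}~ $P(T_k)\le\lambda_3^k$ and $P_-(T_k)\le\lambda_1^k$.

Proof of Claim 1:~ For the first bound, take any ID on $T_{k+1}$ and put $\Lambda=P(T_k)$. For the second, take the ID of Lemma~\ref{lemm:hered} and put $\Lambda=P_-(T_k)$. In both cases $\opt\le\Lambda$ at every slot. Call a copy of $G$ good if $p_G\ge r$. By Proposition~\ref{prop:upper}, a good copy costs at most $b\Lambda p_G$, for a constant $b<b_3$ or $b<b_1$, respectively. Any copy costs $O(\Lambda)$.

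Within a block, evaluate the good copies first. Their total expected cost is at most $b\Lambda$. If the probability that all good copies are 0 is at most $M^{-2}$, the whole block costs at most $(b+O(1/M))\Lambda$.

Call the other blocks exceptional. Each of them is 0 with probability at least $M^{-2}(1-r)^M$. Evaluate the exceptional blocks first. The expected number of them that we evaluate is at most $M^2(1-r)^{-M}\le L/M^2$, and each costs $O(M\Lambda)$. Therefore $\opt(T_{k+1})\le L(b+O(1/M))\Lambda$. The claim follows by induction.
\hfill Q.E.D.(Claim 1)

\vspace{\baselineskip}

For $j\in\{1,2\}$ and $t\in I$, we define an ID $d_{j,k,t}$ on $T_k$ whose root is 0 with probability $t$. For $k=0$ there is only one choice. For $k+1$, let $w$ be surely 0, and define $q$ by $(1-q)^L=1-t$. Then $q=\Theta(1/L)$, so $q^{1/M}=1-r+o(1)$. Change $q_Y$ in $d_j$ by $o(1)$ so that $q_G=q^{1/M}$. The slot probabilities $q_\ell$ remain in $I$. Give slot $\ell$ the ID $d_{j,k,q_\ell}$ in every copy of $G$. Then each block is 0 with probability $q$. By continuity, the strict inequalities stated above for $d_1,d_2$ remain valid with a fixed margin, as does $a<a'<9a/8$.

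\vspace{\baselineskip}

\textbf{Claim 2}~ $\dep(T_k,d_{2,k,t})\ge\lambda_4^k$ for all $t\in I$.

Proof of Claim 2:~ By induction, a copy of $G$ in $T_{k+1}$ has depth-first cost at least $\lambda_4^k\dep_0(G)$. A block costs $(1-q)/p_G$ times as much as a copy. The AND of the blocks costs at least $L(1-t)$ times as much as a block. The product exceeds $\lambda_4^{k+1}$.
\hfill Q.E.D.(Claim 2)

\vspace{\baselineskip}

It remains to bound $P$ from below. An algorithm may leave a subtree unfinished, so the induction must cover partial algorithms. Put
\[
\omega=M^{-5},\qquad\varphi(u)=\frac{(u^+)^2}{u^++\omega}.
\]
The function $\varphi$ is nondecreasing and 1-Lipschitz, and
\begin{equation}\label{eq:phi}
u^+-\omega\le\varphi(u)\le\frac{u^2}{\omega},\qquad\varphi(u)+\varphi(-u)=\frac{u^2}{|u|+\omega}.
\end{equation}

\vspace{\baselineskip}

\textbf{Claim 3}~ Under $d_{1,k,t}$, every partial algorithm on $T_k$ satisfies, for both signs,
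\[
\cost\ge\lambda_2^k\;\frac{\E\,\varphi\bigl(\pm(\hat q_{T_k}-t)\bigr)}{t(1-t)} ,
\]
where $\cost$ is its expected number of queries.

Proof of Claim 3:~ For $k=0$ this follows from $\varphi(u)\le u^+$. Assume the claim for $k$, and take a partial algorithm on $T_{k+1}$. Fixing the input outside a slot $\ell$ gives a partial algorithm on that slot. By averaging, the expected number $\cost_\ell$ of queries in the slot satisfies
\begin{equation}\label{eq:ih}
\cost_\ell\ge\lambda_2^k\,\frac{\E\,\varphi(\pm u_\ell)}{p_\ell q_\ell},\qquad u_\ell=\hat q_\ell-q_\ell .
\end{equation}

\emph{Step 1: one copy of $G$.} Treat the slots as leaves, and let $\Gamma_G$ be the sum of $|u_\ell|/(2p_\ell q_\ell)$ over them. Since all $w_i$ are 0, the copy is the AND of $Y$, the $Z_i$ and the conjunction of $K$. Apply Lemma~\ref{lemm:point} to these parts, and then \eqref{eq:union}. In the notation of \eqref{eq:beta}, we get
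\[
a\,(1-\hat p_G/p_G)^++(a'-a)(1-\hat p_K/p_K)^+\preceq\Gamma_G .
\]
Put $\xi=\hat q_G/q_G$ and $\xi_0=q_K/q_G$. Up to a multiple of $\hat q_G-q_G$, the first positive part equals $\theta(1-\xi)^+$. Up to a multiple of $\hat q_K-q_K$, the second equals $(q_K-\hat q_K)^+/p_K$. Since $\hat q_K\le\hat q_G$, this is at least $q_K(1-\xi/\xi_0)^+$. Hence
\begin{equation}\label{eq:copy}
\beta_0(1-\xi)^++\beta_1(1-\xi/\xi_0)^+\preceq\Gamma_G,\qquad\beta_0=\theta a,\quad\beta_1=(a'-a)q_K .
\end{equation}
We have $\theta\ge1$ and $\xi\le1/q_G=1+1/\theta$. Moreover, $a<a'<9a/8$ gives $0\le\beta_1\le\beta_0\xi_0/(8\theta)$. So Lemma~\ref{lemm:block} applies, with $\beta$ as in \eqref{eq:beta}.

\emph{Step 2: one block.} Let $u$ be the vector of the $O(M)$ variables $u_\ell$ of a block, and let $\|u\|$ be its maximum norm. The posterior probability that the block is 0 is $qX$, where $X=\prod\xi_i$. Put $\beta'=\beta/(1+1/M)$. Sum \eqref{eq:copy} over the copies and use Lemma~\ref{lemm:block}. For all possible $u$, we get
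\begin{equation}\label{eq:L1}
\beta'\psi(X)\le\sum_\ell\frac{|u_\ell|}{2p_\ell q_\ell}+R(u).
\end{equation}
Here $R$ is the sum of $\beta'(X-1)$, of $\beta_1R_0/\theta$, and of one multilinear polynomial with bounded coefficients for each copy. Since each $\xi_i$ is multilinear, $R$ is concave in each $u_\ell$. Also $R(0)=0$.

For $\|u\|\le M^{-3}$, expanding the products shows that both $X-1$ and $-R_0/\theta$ equal $\sum(\xi_i-1)+O(M^2\|u\|^2)$. Hence $R(u)=\sum s_\ell u_\ell+R_1(u)$ for some constants $s_\ell$, where $R_1$ is separately concave and
\begin{equation}\label{eq:local}
|R_1(u)|+\psi(X)=O(M^2\|u\|^2)\qquad(\|u\|\le M^{-3}).
\end{equation}
The left-hand side of \eqref{eq:L1} is nonnegative. Letting $u\to0$ along an axis gives $|s_\ell|\le1/(2p_\ell q_\ell)$. So there are $\nu_\ell\in[0,1]$ with
\[
\beta'\psi(X)\le\sum_\ell\frac{\nu_\ell u_\ell^++(1-\nu_\ell)u_\ell^-}{p_\ell q_\ell}+R_1(u).
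\]
Put $\varepsilon=M^{-1/2}$. For large $M$, we assert that
\begin{equation}\label{eq:smooth}
\beta'\psi(X)\le\sum_\ell\frac{(\nu_\ell+\varepsilon)\varphi(u_\ell)+(1-\nu_\ell+\varepsilon)\varphi(-u_\ell)}{p_\ell q_\ell}+R_1(u).
\end{equation}
By \eqref{eq:phi}, the terms with $\varepsilon$ add at least $\varepsilon\|u\|^2/(\|u\|+\omega)$. If $\|u\|>M^{-3}$, this is at least $M^{-7/2}/2$, whereas replacing $u_\ell^\pm$ by $\varphi(\pm u_\ell)$ loses only $O(M\omega)=O(M^{-4})$. If $\|u\|\le M^{-3}$, it is at least $M^{5/2}\|u\|^2/2$, and \eqref{eq:smooth} follows from \eqref{eq:local}.

Take expectations in \eqref{eq:smooth}. We have $\E R_1\le0$ by \eqref{eq:jensen}. Use \eqref{eq:ih}, and sum over the blocks, writing $X_i$ for the value of $X$ in block $i$. This gives
\begin{equation}\label{eq:blocks}
\cost\ge(1-o(1))\,\lambda_2^k\,\beta\sum_{i=1}^L\E\,\psi(X_i).
\end{equation}

\emph{Step 3: the AND of the blocks.} We split the change of the posterior at the root into two parts, in the spirit of Davis \cite{Da70}. The vector $(X_1,\dots,X_L)$ evolves as a martingale from $(1,\dots,1)$. Each step changes one coordinate and has at most two outcomes.

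We first remove jumps across the level $M+2$. Suppose that a step leads from $x$ to $x'$ or $x''$, with $x'<x<M+2<x''$. Replace it by a martingale step from $x$ to $x'$ or $M+2$, followed in the second case by a martingale step to $x'$ or $x''$. This does not alter the law of the final vector.

Now let $X_i'$ be the $i$th coordinate stopped on reaching $M+2$. The vector $(X_i')$ is again a martingale that changes one coordinate at a time, and $0\le X_i'\le M+2$. Write $\hat q_{T_{k+1}}-t=W_1+W_2$, where
\[
W_1=\prod_i(1-qX_i')-\prod_i(1-qX_i),\qquad W_2=(1-q)^L-\prod_i(1-qX_i').
\]
Both products are martingales, so $\E W_1=0$. All their factors lie in $[0,1]$, so
\[
W_1\le q\sum_i(X_i-X_i')^+=q\sum_i(X_i-M-2)^+\le q\sum_i\psi(X_i).
\]
Thus $\E W_1^+=\E W_1^-\le q\sum\E\psi(X_i)$.

Each increment of $W_2$ is at most $q$ times the corresponding increment of an $X_i'$, in absolute value. By orthogonality of martingale increments,
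\[
\E W_2^2\le q^2\sum_i\E(X_i'-1)^2\le(2M+2)\,q^2\sum_i\E\psi(X_i').
\]
Also $\E\psi(X_i')\le\E\psi(X_i)$, since $\psi$ is convex. Now $\varphi(\pm(W_1+W_2))\le W_1^\pm+W_2^2/\omega$, and $q$ is exponentially small in $M$. Therefore
\[
\E\,\varphi\bigl(\pm(\hat q_{T_{k+1}}-t)\bigr)\le(1+o(1))\,q\sum_i\E\psi(X_i).
\]
Finally, $t=q\sum_{i<L}(1-q)^i\ge qL(1-t)$. Together with \eqref{eq:blocks}, this gives
\[
\cost\ge(1-o(1))\,\lambda_2^k\,L(1-t)^2\beta\;\frac{\E\,\varphi\bigl(\pm(\hat q_{T_{k+1}}-t)\bigr)}{t(1-t)} .
\]
For large $M$, the coefficient is at least $\lambda_2^{k+1}$.
\hfill Q.E.D.(Claim 3)

\vspace{\baselineskip}

No requirement on $M$ depends on $k$, so we fix one $M$ that meets them all. For an algorithm that determines the root, $\hat q_{T_k}$ is 1 with probability $t$ and 0 otherwise. Claim 3 with sign $+$ then gives
\[
\cost\ge\lambda_2^k\,\frac{1-t}{1-t+\omega}\ge\frac12\lambda_2^k .
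\]
With Claims 1 and 2, this proves the theorem.
\end{proof}

\begin{coro}\label{coro:main}
Let $N_k$ be the number of leaves of $T_k$. There is $\delta>0$ with the following properties.

(1) $P(T_k)\ge\frac12N_k^\delta\,P_-(T_k)$ and $P_+(T_k)\ge N_k^\delta\,P(T_k)$.

(2) For large $k$, no hardest ID on $T_k$ has an optimal algorithm that is depth-first. Thus Theorem~\ref{theo:suzuki} fails without balance.

(3) For every ID on $T_k$ with $0<q_{T_k}<1$, the lower bound $\rho(T_k)$ of Theorem~\ref{theo:osss} is at most $2N_k^{-\delta}P(T_k)$.

(4) Over trees of height at most $h$, the suprema of $P/P_-$ and of $P_+/P$ are both $2^{\Theta(h)}$ as $h\to\infty$.
\end{coro}

\begin{proof}
We have $2^k\le N_k\le N_1^k$. Choose $\delta$ with $N_1^\delta=\min(\lambda_2/\lambda_1,\lambda_4/\lambda_3)$. Then (1) follows from Theorem~\ref{theo:main}, and (2) follows from (1). Assertions (3) and (4) follow from (1) and Theorem~\ref{theo:height}.
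\end{proof}

\end{document}
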